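\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Nb}{\mathbf{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\HR}{\mathrm{HR}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Poi}{\mathrm{Poi}}
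\newcommand{\Mult}{\mathrm{Mult}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\txi}{\tilde{\xi}}
\newcommand{\eps}{\varepsilon}

\title{Efficient Holistic Robustness at Every Support Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust formulations built on the Kullback-Leibler divergence are known to give the least conservative cost predictions that meet an out-of-sample guarantee, even when the data is noisy and partly corrupted. This theory needs far more samples than there are distinguishable scenarios. We determine the least conservative formulation without this requirement. A scenario consists of one of $K$ contexts and one of $m$ outcomes, and $K$ is arbitrary. We introduce a convex ambiguity set that pools the statistical error of equally likely contexts. With $T$ samples, its uniform guarantee has the prescribed exponent up to a term $\tilde O(T^{m/(m+1)})$ that depends neither on $K$ nor on the decision set. Up to a term of the same order and a vanishing error in the predicted cost, every predictor that has this guarantee and ignores the names of the contexts is at least as conservative, on every data set. The power $m/(m+1)$ cannot be lowered. The formulation can be solved as an exponential cone problem, and it reduces to the holistic robust formulation of Bennouna, Van Parys and Lucas when $K=o(T)$. When $K$ is comparable to $T$, the latter is inefficient at every radius. In contextual problems our decisions approach the cost of an oracle that knows the true distribution, while Kullback-Leibler decisions can miss it by a constant.
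\end{abstract}

\section{Introduction}

We study the stochastic optimization problem
\begin{equation}\label{eq:so}
\min_{x\in\cX}\ \Eb_{\Pb}[\ell(x,\txi)]
\end{equation}
when $\Pb$ is known only through $T$ samples, some of which have been tampered with. A scenario $\xi=(z,y)$ lies in $\Sigma=\cZ\times\cY$. We call $z$ its \emph{context} and $y$ its \emph{outcome}. The number $m=|\cY|$ of outcomes is fixed. The number $K=|\cZ|$ of contexts is finite but unrestricted, and may be much larger than $T$. The loss takes values in $[0,1]$, and the decision set $\cX$ is arbitrary.

\begin{example}[Data of finite precision]\label{ex:cells}
Take $m=1$ and let $\cZ$ be the set of cells of a grid on which data in $[0,1]^d$ is recorded. Then $K$ is exponential in $d$. A guarantee that makes no reference to the complexity of the model must hold for all losses at once, that is, for $\cX=[0,1]^\Sigma$ and $\ell(x,\xi)=x(\xi)$.
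\end{example}

\begin{example}[Contextual decisions]\label{ex:tab}
A policy $x\in\cX=\cA^{\cZ}$ selects an action in each context, and $\ell(x,(z,y))=\ell_0(x_z,y)$. In a newsvendor problem, $z$ is a product, $y$ is its demand and $x_z$ is its stock. In classification, $z$ is a categorical feature, $y$ is a label and $x_z$ is the predicted label. Typically most contexts are observed a few times or not at all.
\end{example}

\subsection{Robustness}

We summarize a data set by its counts, an element of $\cT=\{n\in\Nb^\Sigma:\sum_\xi n(\xi)=T\}$. The clean counts $\tilde k\in\cT$ come from $T$ independent draws from $\Pb$. They are corrupted as in \citet{BVL}, with noise acting on the outcome. Let $\cN\subseteq\cY\times\cY$ contain the diagonal, where $(y,y')\in\cN$ means that $y'$ may be recorded as $y$. Define
\[
\LP_\cN(\Qb,\Qb')=\min_\gamma\ \gamma\big(\{((z,y),(z',y')):z\neq z'\text{ or }(y,y')\notin\cN\}\big),
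\]
the minimum being over couplings of $\Qb$ and $\Qb'$. An adversary inspects $\tilde k$ and reports any $\tilde n\in\cT$ with $\LP_\cN(\tilde n/T,\tilde k/T)\le\alpha$. Thus it may add noise to every data point and rewrite a fraction $\alpha$ of them entirely, contexts included.

A predictor assigns a cost $\hat c(x,n)$ to each decision and data set. We call it \emph{valid at rate $r$} if
\begin{equation}\label{eq:valid}
\Prob\big(\exists x\in\cX:\ \hat c(x,\tilde n)<\Eb_\Pb[\ell(x,\txi)]\big)\le e^{-rT}
\end{equation}
for every $\Pb$ and every adversary. A predictor is \emph{efficient} if it is valid and is no larger than its valid competitors at every decision and on every data set.

\subsection{Statistical Error on a Large Support}

In the tradition of \citet{Hoeffding}, \citet{VEK} showed that distributionally robust optimization (DRO) over a Kullback-Leibler (KL) ball is efficient for clean data. \citet{BVL} extended this to corrupted data. Their holistic robust (HR) predictor is the worst-case cost over
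\begin{equation}\label{eq:HR}
\cU^{\alpha,r}_{\HR}(n)=\{\Pb':\ \exists\Qb,\ \LP_\cN(n/T,\Qb)\le\alpha,\ \KL(\Qb\|\Pb')\le r\}.
\end{equation}
Efficiency has also been established for other speeds of decay \citep{BV}, other data processes \citep{SVK}, smoothed divergences \citep{LVL}, confidence sets \citep{CVB} and regret certificates \citep{SKS}.

These results describe the regime in which $\Sigma$ is fixed and $T$ grows. The finite sample guarantee of \citet{BVL} has the form $\exp(-rT+O(1))$, where the constant is proportional to a covering number of $\Sigma$. It is therefore informative only when $T$ exceeds the number of distinguishable scenarios. Sharper inequalities for the KL divergence \citep{Mardia,Agrawal} cannot remove this condition: if $\Pb$ is uniform on $T$ points, then $\KL(\tilde k/T\|\Pb)$ stays bounded away from zero. \citet{Malloy} construct confidence regions that are optimal at every sample size, but their criterion is average volume, which gives no comparison on a given data set.

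Other fields have long dealt with large supports by pooling information across rare events \citep{Good,Robbins}. Pooled estimators of a distribution compete with oracles that know it up to relabeling \citep{OS,Han}, and pooling improves decisions in large collections of small optimization problems \citep{GR,GK}. Closer to DRO, \citet{IW} obtain empirical Bayes confidence intervals by optimizing over a set of mixing distributions. This literature does not identify a least conservative predictor for \eqref{eq:valid}. We therefore ask:
\begin{center}
\emph{Is there an efficient robust formulation when the data does not cover the support, and what is it?}
\end{center}

\subsection{Contributions}

We answer this question with an explicit convex formulation, the \emph{pooled robust} (PR) predictor. It keeps the three parameters $\cN$, $\alpha$ and $r$ of the HR predictor and replaces the KL constraint.

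We first prove a uniform guarantee whose excess term in the exponent is $\tilde O(T^{m/(m+1)})$ for every $K$ and every $\cX$ (Theorem \ref{thm:guarantee}). In Example \ref{ex:cells} this term is $O(\sqrt T\log T)$ in every dimension. Our main result is the matching efficiency statement (Theorem \ref{thm:efficiency}). On every data set, a valid predictor that ignores the names of the contexts is at least as conservative as the PR predictor, up to errors that vanish uniformly in $K$. A predictor that uses the names can do better only on an exponentially small fraction of the relabelings of the data. Some qualification of this kind is necessary (Remark \ref{rem:symmetry}). We also show that the power $m/(m+1)$ is exact: it marks the confidence level at which efficient predictors begin to exist (Theorem \ref{thm:threshold}).

A finite exponential cone problem has the same statistical properties as the PR predictor (Theorem \ref{thm:finite}), and the HR predictor is recovered when $K=o(T)$ (Theorem \ref{thm:HR}). On large supports the two lead to different decisions. In Example \ref{ex:tab}, both the PR decision and its predicted cost approach the cost of the best count-based policy chosen with knowledge of $\Pb$ (Theorem \ref{thm:oracle}). HR decisions can miss this cost by a constant, whatever the radius (Example \ref{ex:gap}).

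Several of our tools come from profile maximum likelihood \citep{OSVZ,ADOS}, namely the use of Poisson counts, geometric grids of probabilities and the counting of profiles. Our functional $J$ is essentially the objective of the convex relaxation of \citet{CSS}, and relative entropies with respect to Poisson laws also govern large deviations of occupancy counts \citep{DNW}. Our rounding uses the Shapley-Folkman argument, and Theorem \ref{thm:oracle} uses the identity behind the Good-Turing estimator. What is new is that a sublevel set of $J$, read context by context, is a valid ambiguity set under adaptive corruption, and that no valid formulation can exclude any part of it.

\paragraph{Notations}
Random variables carry a tilde, and $\Nb$ contains $0$. For a nonnegative array $v$, $|v|$ is the sum of its entries. If $v$ is indexed by $\Sigma$, then $v_z=v(z,\cdot)\in\Rb^m_+$. Inequalities between arrays are entrywise, and $e_y$ is a unit vector. For $\lambda\in\Rb^m_+$ we write
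\[
\pi_\lambda(j)=\prod_y e^{-\lambda_y}\frac{\lambda_y^{j_y}}{j_y!},\qquad d(j\|\lambda)=\sum_y\Big(j_y\log\frac{j_y}{\lambda_y}-j_y+\lambda_y\Big).
\]
The function $d$ is defined for real $j\ge0$ and is jointly convex. A permutation $\sigma$ of $\cZ$ acts on scenarios, counts and distributions by relabeling contexts. The letters $C$ and $c$ denote positive constants that depend on $m$ alone and may change from line to line.

\section{Pooled Robustness}\label{sec:PR}

\subsection{The PR predictor}

We start with the intuition. Under $\Pb$, the clean counts $\tilde k_z$ behave like independent Poisson vectors with intensities $\lambda_z=T\Pb_z$. The KL divergence satisfies $T\,\KL(k/T\|\Pb)=\sum_zd(k_z\|\lambda_z)$, so it charges each context for deviating from its own mean. When contexts are numerous, such deviations are certain to occur. What can be unlikely is the \emph{histogram} of the counts within a group of contexts of equal intensity, which should be close to $\pi_\lambda$.

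Let $M(\lambda,j)$ be the number of contexts with intensity $\lambda$ and clean counts $j$. We allow $M$ to be any finitely supported nonnegative measure on $\Rb^m_+\times\Nb^m$, put $M(\lambda)=\sum_jM(\lambda,j)$, and define
\begin{equation}\label{eq:J}
J(M)=\sum_{\lambda,j}M(\lambda,j)\log\frac{M(\lambda,j)}{M(\lambda)\,\pi_\lambda(j)}.
\end{equation}
This function is nonnegative, and it is convex by the log-sum inequality.

Corruption can also be accounted for one context at a time. For $i,j\in\Rb^m_+$ let
\[
b(i,j)=|i|-\max\Big\{|f|:\ f\in\Rb_+^{\cN},\ \textstyle\sum_{y'}f(y,y')\le i_y\ \forall y,\ \sum_yf(y,y')\le j_{y'}\ \forall y'\Big\}.
\]
This is the number of observations in $i$ that cannot be noisy copies of observations in $j$, and it is convex in $j$. Any partial matching can be completed to a coupling, so
\begin{equation}\label{eq:LPb}
T\,\LP_\cN(n/T,q/T)=\sum_zb(n_z,q_z)\qquad\text{whenever }|n|=|q|=T.
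\end{equation}

\begin{definition}\label{def:PR}
An \emph{explanation} of $n\in\cT$ at level $(\alpha,r)$ is a family $\mu=(\mu_z)_{z\in\cZ}$ of finitely supported probability distributions of a pair $(\lambda,j)\in\Rb^m_+\times\Nb^m$ such that
\begin{equation}\label{eq:expl}
\sum_z\Eb_{\mu_z}|\lambda|=T,\qquad\sum_z\Eb_{\mu_z}|j|=T,\qquad\sum_z\Eb_{\mu_z}b(n_z,j)\le\alpha T,\qquad J\Big(\sum_z\mu_z\Big)\le rT.
\end{equation}
It determines the distribution $\Pb^\mu$ with $\Pb^\mu_z=\Eb_{\mu_z}[\lambda]/T$. Let $\cU^{\alpha,r}(n)$ be the set of all these distributions. The PR predictor is
\[
\hat c^{\alpha,r}_{\PR}(x,n)=\sup\{\Eb_{\Pb'}[\ell(x,\txi)]:\ \Pb'\in\cU^{\alpha,r}(n)\}.
\]
\end{definition}

The set $\cU^{\alpha,r}(n)$ is convex. It can be empty if $n$ is unlikely under every distribution. We then put $\sup\emptyset=-\infty$, which counts as a failure in \eqref{eq:valid}.

\subsection{Robustness and Efficiency}

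Our bounds involve a tolerance $\theta\in(0,1/8]$ on the predicted cost and a resulting tolerance on the rate,
\begin{equation}\label{eq:eps}
\eps=\frac1T\Big(\frac{T\log T}{\theta}\Big)^{m/(m+1)}.
\end{equation}
We assume throughout that $T\ge3$, $\eps\le1$, $\alpha\in[0,1]$ and $r\ge0$. The predictor itself does not depend on $\theta$. The choice $\theta=1/\log T$ gives $\eps\le T^{-1/(m+1)}\log^2T$. The choice $\theta=\eps$ makes both tolerances $\tilde O(T^{-1/(2m+1)})$. The proofs for this section are in Appendix \ref{app:PR}.

\begin{theorem}[Uniform Out-of-sample Guarantee]\label{thm:guarantee}
For every $\cZ$ and $\Pb$, the following holds with probability at least $1-\exp(-rT+3\cdot6^m\eps T)$ over the clean sample. For every $n$ that the adversary can report, $\cU^{\alpha,r}(n)$ contains a distribution $\Pb'\ge(1-4\theta)\Pb$. In particular, $(1-4\theta)^{-1}\hat c^{\alpha,r}_{\PR}$ is valid at rate $r-3\cdot6^m\eps$ for every decision problem.
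\end{theorem}

Call problem \eqref{eq:so} \emph{symmetric} if the permutations of $\cZ$ act on $\cX$ with $\ell(\sigma x,\sigma\xi)=\ell(x,\xi)$. Both examples above are symmetric. Call a predictor \emph{equivariant} if $\hat c(\sigma x,\sigma n)=\hat c(x,n)$. The empirical cost, all $f$-divergence predictors, and the HR and PR predictors are equivariant.

\begin{theorem}[Efficient Robustness]\label{thm:efficiency}
There is a constant $C$, depending only on $m$, with the following properties.
\begin{enumerate}
\item[(i)] In a symmetric problem, every equivariant predictor $\hat c$ that is valid at rate $r+C\eps\log T$ satisfies
\[
\hat c(x,n)\ \ge\ \hat c^{\alpha,r}_{\PR}(x,n)-C(\theta+\eps)\qquad\forall x\in\cX,\ \forall n\in\cT.
\]
\item[(ii)] In an arbitrary problem, let $\hat c$ be any predictor, possibly randomized, that is valid at rate $r+s+C\eps\log T$ for some $s\ge0$. Let $\tilde\sigma$ be a uniformly random permutation of $\cZ$. For every $n\in\cT$ and $\Pb'\in\cU^{\alpha,r}(n)$,
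\[
\Prob\Big(\exists x\in\cX:\ \hat c(x,\tilde\sigma n)<\Eb_{\tilde\sigma\Pb'}[\ell(x,\txi)]-C(\theta+\eps)\Big)\le e^{-sT}.
\]
\end{enumerate}
\end{theorem}

The competitors may be tailored to $T$, $\cZ$ and the loss, and no continuity is required of them. Nothing is gained, either, by certifying only the decision that is eventually selected.

\begin{corollary}[Efficient Decisions]\label{cor:presc}
Suppose the problem is symmetric, $\cX$ is convex and compact, and $\ell$ is convex and continuous in $x$. Consider any rule, possibly randomized, that returns a decision $\hat x(n)$ and a number $\hat v(n)$. Suppose that for every $\Pb$ and adversary, the true cost of $\hat x(\tilde n)$ exceeds $\hat v(\tilde n)$ with probability at most $\exp(-(r+s+C\eps\log T)T)$. Then for every $n\in\cT$,
\[
\Prob\Big(\hat v(\tilde\sigma n)<\min_{x\in\cX}\hat c^{\alpha,r}_{\PR}(x,n)-C(\theta+\eps)\Big)\le e^{-sT}.
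\]
\end{corollary}

Take $\theta=1/\log T$ and suppose that $rT\gg T^{m/(m+1)}\log^3T$. Theorems \ref{thm:guarantee} and \ref{thm:efficiency} then identify the efficient predictor up to a factor $1+o(1)$ in the rate and a term $o(1)$ in the cost, uniformly in $K$. Apart from the logarithm, no smaller rate admits such a result.

\begin{theorem}[Threshold for Efficiency]\label{thm:threshold}
Suppose there is no noise and $\alpha=0$. For every $m$ and all large $T$ there are $\cZ$ and $\Pb$ with the following property, for $\cX=[0,1]^\Sigma$ and $\ell(x,\xi)=x(\xi)$. If a predictor $\hat c^\star$ satisfies $\hat c^\star\le\hat c+1/2$ for every equivariant $\hat c$ that is valid at rate $cT^{-1/(m+1)}$, then $\hat c^\star$ underestimates the cost of some decision with probability at least $1/2$ under $\Pb$.
\end{theorem}

\subsection{Computation}

Let $G=\{0\}\cup\{T^{-1}e^{i/T}:i\in\Nb\}$ and
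\[
\Omega=\{(\lambda,j)\in G^m\times\Nb^m:\ \max_y\lambda_y\le2T,\ |j|\le T,\ \pi_\lambda(j)>0\}.
\]
This set has $O((T^2\log T)^m)$ elements. Define $\hat c^{\alpha,r}_\Omega(x,n)$ as the maximum of $T^{-1}\sum_z\Eb_{\mu_z}\langle\ell_z(x),\lambda\rangle$, where $\ell_z(x)=\ell(x,(z,\cdot))$. The maximum is over families supported on $\Omega$ that satisfy \eqref{eq:expl} with the first equality relaxed to ``$\le$''. This is a finite exponential cone problem.

\begin{theorem}[Finite Reduction and Dual Formulation]\label{thm:finite}
We have $\hat c^{\alpha,r}_\Omega\le\hat c^{\alpha,r}_{\PR}$, and $(1-6\theta)^{-1}\hat c_\Omega^{\alpha,r+2/T}$ is valid at rate $r-3\cdot6^m\eps$. Moreover,
\[
\hat c^{\alpha,r}_\Omega(x,n)=\left\{
\begin{array}{rl}
\inf&\eta+\gamma+\beta\alpha+\kappa r+\frac1T\sum_zt_z\\[0.4em]
\mathrm{s.t.}&\eta\ge0,\ \gamma\in\Rb,\ \beta\ge0,\ \kappa>0,\ h\in\Rb^\Omega,\ t\in\Rb^{\cZ},\\[0.4em]
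&t_z\ge\langle\ell_z(x),\lambda\rangle-\eta|\lambda|-\gamma|j|-\beta\,b(n_z,j)-h(\lambda,j)\quad\forall z,\ \forall(\lambda,j)\in\Omega,\\[0.4em]
&\sum_{j:(\lambda,j)\in\Omega}\pi_\lambda(j)\,\kappa\,e^{h(\lambda,j)/\kappa}\le\kappa\quad\forall\lambda.
\end{array}\right.
\]
\end{theorem}

Since it is the smaller of the two, $\hat c_\Omega$ inherits the lower bounds of Theorem \ref{thm:efficiency}(i) and Corollary \ref{cor:presc}. If $\ell$ is convex in $x$, the decision and the dual variables can be optimized jointly in one convex problem. In a convex instance of Example \ref{ex:tab}, averaging shows that $x_z$ and $t_z$ may be taken to depend on $n_z$ only. There are at most $T+1$ distinct vectors $n_z$, so the size of this problem is polynomial in $T$ and independent of $K$.

\subsection{Special Cases}

When there are few contexts, pooling has no effect and \eqref{eq:HR} is recovered.

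\begin{theorem}[Reduction to Holistic Robustness]\label{thm:HR}
Let $\delta=\frac{|\Sigma|}{T}\big(2+\log(1+T/|\Sigma|)\big)$. For every $n\in\cT$,
\[
\cU^{\alpha,r}(n)\subseteq\cU_{\HR}^{\alpha,r+\delta}(n)\qquad\text{and}\qquad\cU_{\HR}^{\alpha,r}(n)\subseteq\cU^{\alpha,r+\delta}(n).
\]
\end{theorem}

As $\delta\to0$ when $K=o(T)$, the HR predictor remains efficient among equivariant predictors throughout this range. Example \ref{ex:gap} shows that it is no longer so at $K=T$.

\begin{remark}[General noise]
Theorem \ref{thm:guarantee} is a statement about the clean sample, so it applies to any corruption model on any scenario space. Partition the space into finitely many cells and replace the loss by its supremum on each cell. Then maximize $\hat c_{\PR}^{0,r}$, with $m=1$, over the clean cell counts compatible with the observations. The guarantee holds for the resulting predictor however fine the partition is. We do not claim efficiency or tractability for noise that moves points between cells.
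\end{remark}

\section{Application to Contextual Decisions}\label{sec:app}

We now show that the PR predictor also leads to better decisions. Consider Example \ref{ex:tab} with an arbitrary action set, with misspecification, and without noise. For clean counts $k$ define
\[
V(\Pb,k)=\inf\{\Eb_\Pb[\ell(x,\txi)]:\ x_z=x_{z'}\text{ whenever }k_z=k_{z'}\}.
\]
This is the cost achieved by an oracle that knows $\Pb$ and the clean sample, but must treat contexts with identical counts alike. It is the decision analogue of the natural oracle of \citet{OS}. No deterministic method that ignores the names of the contexts can do better on the clean sample, even if it is designed for $\Pb$. The following result is proved in Appendix \ref{app:app}.

\begin{theorem}[Oracle Performance]\label{thm:oracle}
Let $r\in(0,1]$. For every $\cZ$, $\Pb$ and adversary, with probability at least $1-\exp(-rT+3\cdot6^m\eps T)$, every minimizer $\hat x$ of $\hat c^{\alpha,r}_{\PR}(\cdot,\tilde n)$ satisfies
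\[
(1-4\theta)\,\Eb_\Pb[\ell(\hat x,\txi)]\ \le\ \hat c^{\alpha,r}_{\PR}(\hat x,\tilde n)\ \le\ V(\Pb,\tilde k)+C\big(r^{1/4}+\alpha^{1/3}\big)+4\theta.
\]
\end{theorem}

No prior distribution on the contexts is assumed here. The empirical Bayes behavior follows from the demand for efficient robustness alone.

\begin{example}[A constant gap at every radius]\label{ex:gap}
Let $K=T$, $\cA=\cY=\{0,1\}$ and $\ell_0(a,y)=\one\{a\ne y\}$. Under $\Pb$, the context is uniform and the label equals $1$ with probability $2/3$, independently of the context. Then $V=1/3$. Suppose that the adversary leaves the data unchanged.

If a policy has training error $p$, its HR cost is $\max\{p':\mathrm{kl}(\min(p+\alpha,1)\|p')\le r\}$, where $\mathrm{kl}$ is the binary KL divergence. This is nondecreasing in $p$, and strictly increasing while $p+\alpha<1$. The least training error is at most $1/2$. Hence for every $\alpha<1/2$ and every radius, even one chosen from the data, each HR decision minimizes the training error. It therefore predicts $0$ in every context that was seen exactly once and had label $0$. The fraction of such contexts tends to $1/(3e)$ in probability, and each has error probability $2/3$. So every HR decision has true cost at least
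\[
\frac13+\frac1{9e}-o(1).
\]
Whenever the HR predictor does not underestimate, its optimal value is at least as large. By Theorem \ref{thm:oracle}, the true and predicted costs of the PR decision are arbitrarily close to $1/3$ once $r$ and $\alpha$ are small constants and $T$ is large.
\end{example}

\begin{remark}[The role of symmetry]\label{rem:symmetry}
Keep the setting of Example \ref{ex:gap} with $\alpha=0$. Fix a policy, predict its training error plus $\sqrt{r/2}$, and predict $1$ for every other policy. By Hoeffding's inequality this predictor is valid at rate $r$. A predictor lying below all of these, up to $o(1)$, assigns at most $1/3-1/(3e)+\sqrt{r/2}+o(1)$ to a minimizer of the training error. For small $r$ this is less than the cost of any policy. Hence Theorem \ref{thm:efficiency}(i) without equivariance would be false for every candidate predictor.
\end{remark}

\section{Conclusion}

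The efficiency of KL ambiguity sets is a small support phenomenon. For general support size, the least conservative formulation constrains the pooled divergence \eqref{eq:J}. It is still convex, it still accommodates noise and misspecification, and it meets its guarantee without any restriction on the number of contexts or decisions. Up to logarithms, it is efficient at every confidence level at which efficiency can hold for all supports.

Three limitations remain. The number of outcomes is treated as a constant, and Theorem \ref{thm:threshold} shows that the rates must deteriorate as it grows. The cone problem of Theorem \ref{thm:finite} is polynomial but large, and we have not tested it numerically. Finally, our lower bound covers neither oblivious adversaries nor noise that moves data between contexts.

\appendix

\section{Omitted proofs of Section \ref{sec:PR}}\label{app:PR}

\subsection{Definitions and results on the pooled divergence}

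We abbreviate $\sum_{\lambda,j}M(\lambda,j)f(\lambda,j)$ to $\sum Mf$, and write $\Eb_\lambda$ for expectation over $j\sim\pi_\lambda$. We have
\[
J(M)=\sum M\log\frac1{\pi_\lambda(j)}-H(M),\qquad H(M)=\sum M\log\frac{M(\lambda)}{M(\lambda,j)}.
\]
Let $\rho$ be a measure on intensities with the same total mass as $M$, let each $q_\lambda$ be a subprobability distribution on $\Nb^m$, and let $h$ be a real function. Nonnegativity of relative entropy gives
\begin{align}
J(M)&\le\sum M\log\frac{M(\lambda,j)}{\rho(\lambda)\pi_\lambda(j)},\label{eq:rho}\\
H(M)&\le\sum M\log\frac1{q_\lambda(j)},\label{eq:code}\\
\sum Mh&\le J(M)+\sum_\lambda M(\lambda)\log\Eb_\lambda e^{h(\lambda,j)}.\label{eq:gibbs}
\end{align}
We will use \eqref{eq:code} with the law $g_t$ of $m$ independent geometric variables on $\Nb$ of mean $t$. It satisfies $-\log g_t(j)\le m\log(1+t)+|j|/t$.

Suppose $\sum M|j|=T$ and $\sum M|\lambda|=sT$. Multiplying every intensity by $t>0$ leaves $H$ unchanged, and so changes $J$ by
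\begin{equation}\label{eq:scale}
T\big((t-1)s-\log t\big).
\end{equation}
In particular, normalizing the total intensity to $T$ by taking $t=1/s$ does not increase $J$.

Let $\Poi_u$ be the law of independent Poisson counts with means $u\in\Rb_+^\Sigma$, and let $\Mult_\Pb$ be the law of the counts of $T$ draws from $\Pb$. Conditioning $\Poi_u$ on $\cT$ gives $\Mult_{u/|u|}$. Together with Stirling's bound $i!\le e\sqrt i\,(i/e)^i$ for $i\ge1$, this yields, for $A\subseteq\cT$,
\begin{equation}\label{eq:poi}
\Poi_u(A)\le\Mult_{u/|u|}(A),\qquad\Mult_\Pb(A)\le e\sqrt T\,\Poi_{T\Pb}(A).
\end{equation}
The identity $\pi_\lambda(j)=\pi_j(j)e^{-d(j\|\lambda)}$ similarly gives
\begin{equation}\label{eq:stirling}
d(j\|\lambda)\le-\log\pi_\lambda(j)\le d(j\|\lambda)+\sum_y\big(1+\tfrac12\log(1+j_y)\big).
\end{equation}

For $\lambda\in G^m$, define its \emph{bin} $[\lambda]$ by rounding each nonzero entry down to the set $\{T^{-1}e^{i\theta}:i\in\Nb\}$. Then $[\lambda]\le\lambda\le e^\theta[\lambda]$. The number $L$ of bins in $[0,T]^m$ is at most $(3\theta^{-1}\log T)^m$. Our standing assumptions and \eqref{eq:eps} therefore give
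\begin{equation}\label{eq:params}
L(1+1/\eps)^m\le6^m\eps T,\qquad\eps T\ge\sqrt{8T},\qquad\theta\ge1/T.
\end{equation}

The first lemma removes very small intensities, which is what makes all bounds independent of $K$.

\begin{lemma}\label{lem:grid}
For each $u\in\Rb^m_+$ there is a finitely supported distribution $\nu_u$ on $G^m$, under which $\lambda_y\le\max(u_y,1/T)$, with the following properties. Put $f_u=\sum_\lambda\nu_u(\lambda)\pi_\lambda$ and $\nu_u(\lambda|j)=\nu_u(\lambda)\pi_\lambda(j)/f_u(j)$.
\begin{enumerate}
\item[(i)] If $\pi_u(j)>0$, then $f_u(j)\ge e^{-|j|/T}\pi_u(j)$, and the mean of $\nu_u(\cdot|j)$ lies between $e^{-1/T}u$ and $u+j/T$.
\item[(ii)] Let $M=\sum_z\mu_z$ satisfy $J(M)<\infty$ and $\sum M|j|=T$. Let $\mu'_z$ be the law of $(\lambda,j)$ when $(u,j)\sim\mu_z$ and $\lambda\sim\nu_u(\cdot|j)$, and let $M'=\sum_z\mu'_z$. Then
\[
J(M')\le J(M)+1,\qquad\sum M'|\lambda|\le\sum M|\lambda|+1,\qquad\Eb_{\mu'_z}\lambda\ge e^{-1/T}\Eb_{\mu_z}\lambda.
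\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We take $\nu_u$ to be a product, so it suffices to treat $m=1$. If $u\ge1/T$, round $u$ down to $\lambda\in G$. Then $e^{-1/T}u\le\lambda\le u$, and both claims follow.

If $u<1/T$, let $\lambda=1/T$ with probability $Tu$, and $\lambda=0$ otherwise. For $j\ge1$ we have $f_u(j)=uT^{1-j}e^{-1/T}/j!\ge e^{-1/T}\pi_u(j)$, and the conditional mean is $1/T$. For $j=0$, Jensen's inequality gives $e^{-u}\le f_u(0)\le1$. The conditional mean $ue^{-1/T}/f_u(0)$ thus lies in $[e^{-1/T}u,u]$.

(ii) The last two claims follow from (i). For the first, apply \eqref{eq:rho} to $M'$ with $\rho=\sum_uM(u)\nu_u$. We have
\[
M'(\lambda,j)=\sum_uM(u,j)\,\nu_u(\lambda|j),\qquad\rho(\lambda)\pi_\lambda(j)=\sum_uM(u)f_u(j)\,\nu_u(\lambda|j).
\]
The log-sum inequality and (i) give $J(M')\le\sum_{u,j}M(u,j)\log\frac{M(u,j)}{M(u)f_u(j)}\le J(M)+1$.
\end{proof}

The second lemma allows a few contexts to be taken out of the pool and charged individually.

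\begin{lemma}\label{lem:split}
Let $M=N+R$ with $N,R\ge0$. Suppose that $J(M)<\infty$, $\sum M|j|\le T$ and $\sum_{\lambda\ne0}M(\lambda)\le2T^2$. Then
\[
J(N)+\sum R\,d(j\|\lambda)\le J(M)+C(1+|R|)\log T.
\]
\end{lemma}

\begin{proof}
At $\lambda=0$ only $j=0$ occurs, which contributes nothing to any term. For $\lambda\ne0$ let $q_\lambda=(1-\delta)N(\lambda,\cdot)/N(\lambda)+\delta g_T$ with $\delta=1/(2T^2)$, omitting the first term if $N(\lambda)=0$. In \eqref{eq:code}, bound $q_\lambda$ below by its first term on $N$ and by its second term on $R$. This gives
\[
H(M)\le H(N)+2+|R|\big(\log(2T^2)+m\log(1+T)\big)+1.
\]
Since $J(M)=J(N)+\sum R\log(1/\pi_\lambda(j))+H(N)-H(M)$, the claim follows from \eqref{eq:stirling}.
\end{proof}

The third lemma rounds clean counts without increasing the corruption budget.

\begin{lemma}\label{lem:int}
Let $n\in\cT$ and $q\in\Rb_+^\Sigma$ with $|q|=T$. There is a random $\tilde k\in\cT$ with mean $q$ such that $\lfloor q\rfloor\le\tilde k\le\lceil q\rceil$ and $\Eb\sum_zb(n_z,\tilde k_z)\le\sum_zb(n_z,q_z)$.
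\end{lemma}

\begin{proof}
Consider the nonnegative matrices on $\Sigma\times\Sigma$ with row sums $n$ and column sums between $\lfloor q\rfloor$ and $\lceil q\rceil$. They form a polytope with integral vertices, by total unimodularity. Write an optimal transport plan between $n$ and $q$ in \eqref{eq:LPb} as the mean of a random vertex, and let $\tilde k$ be the column sums of that vertex.
\end{proof}

\subsection{Proof of Theorem \ref{thm:guarantee}}

\begin{proof}
Let $u=T\Pb$. Consider an auxiliary experiment in which, independently for each $z$, we draw $\tilde\lambda_z\sim\nu_{u_z}$ and then $\tilde j_z\sim\pi_{\tilde\lambda_z}$. Let $f$ be the law of $\tilde j=(\tilde j_z)_z$. By \eqref{eq:poi} and Lemma \ref{lem:grid}(i),
\begin{equation}\label{eq:dom}
\Mult_\Pb(k)\le e^2\sqrt T\,f(k)\qquad\forall k\in\cT.
\end{equation}

\textbf{Bounding the deviation of the histograms.}
Condition on $\tilde\lambda$. For each occupied bin $a$, let $\cZ_a=\{z:[\tilde\lambda_z]=a\}$. Let $\rho_a$ be the empirical distribution of $(\tilde\lambda_z)_{z\in\cZ_a}$, and let $p_a=\sum_\lambda\rho_a(\lambda)\pi_\lambda$. Let $\tilde N(a,j)$ be the number of $z\in\cZ_a$ with $\tilde j_z=j$. For a possible value $N$ of $\tilde N$ put
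\[
h_a(j)=\frac{N(a,j)}{|\cZ_a|\,p_a(j)},\qquad I(N)=\sum_{a,j}N(a,j)\log h_a(j),
\]
with $h_a(j)=0$ when $N(a,j)=0$. On the event $\tilde N=N$, the product $\prod_a\prod_{z\in\cZ_a}h_a(\tilde j_z)$ equals $e^{I(N)}$. By independence and the inequality of arithmetic and geometric means, its expectation is at most $\prod_a(\sum_jp_a(j)h_a(j))^{|\cZ_a|}=1$. Hence $\Prob(\tilde N=N\,|\,\tilde\lambda)\le e^{-I(N)}$.

If $\tilde j\in\cT$, then $\sum_{a,j}\tilde N(a,j)|j|=T$. Given $\tilde\lambda$, such an array is determined by its entries with $j\ne0$. Weighting each array by $\exp(-\eps\sum N|j|)$ shows that their number is at most $e^{\eps T}\prod_{j\ne0}(1-e^{-\eps|j|})^{-L}$. Moreover,
\[
-\sum_{j\ne0}\log(1-e^{-\eps|j|})=\sum_{i\ge1}\frac{(1-e^{-\eps i})^{-m}-1}{i}\le\sum_{i\ge1}\frac{(1+\frac1{\eps i})^m-1}{i}\le\Big(1+\frac1\eps\Big)^m\sum_{i\ge1}\frac1{i^2}.
\]
Using \eqref{eq:params} and averaging over $\tilde\lambda$, we obtain
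\begin{equation}\label{eq:mgf}
\Eb\big[e^{I(\tilde N)}\one\{\tilde j\in\cT\}\big]\le\exp\big((1+2\cdot6^m)\eps T\big).
\end{equation}

\textbf{Constructing an explanation.}
For $z\in\cZ_a$, let $\tilde\mu_z$ give the pair $(\lambda,\tilde j_z)$ probability $\rho_a(\lambda)\pi_\lambda(\tilde j_z)/p_a(\tilde j_z)$. For $[\lambda]=a$, the sum $\tilde M=\sum_z\tilde\mu_z$ satisfies $\tilde M(\lambda,j)=\tilde N(a,j)\rho_a(\lambda)\pi_\lambda(j)/p_a(j)$. Thus \eqref{eq:rho} with $\rho=\sum_a|\cZ_a|\rho_a$ gives $J(\tilde M)\le I(\tilde N)$.

For $k\in\cT$ with $\Mult_\Pb(k)>0$, define $\mu^k_z=\Eb[\tilde\mu_z\,|\,\tilde j=k]$ and $M^k=\sum_z\mu_z^k$. By convexity, $e^{J(M^k)}\le\Eb[e^{I(\tilde N)}\,|\,\tilde j=k]$. Markov's inequality, \eqref{eq:dom} and \eqref{eq:mgf} now give
\[
\Mult_\Pb\big(\{k:J(M^k)>rT\}\big)\le e^2\sqrt T\,e^{-rT+(1+2\cdot6^m)\eps T}\le e^{-rT+3\cdot6^m\eps T}.
\]

Suppose $J(M^k)\le rT$, and let $v_z=\Eb_{\mu^k_z}\lambda$. Every intensity in the support of $\tilde\mu_z$ lies between $e^{-\theta}\tilde\lambda_z$ and $e^\theta\tilde\lambda_z$. Given $\tilde j=k$, the law of $\tilde\lambda_z$ is $\nu_{u_z}(\cdot|k_z)$. By Lemma \ref{lem:grid}(i) and $\theta\ge1/T$, we get $v\ge e^{-2\theta}T\Pb$ and $|v|\le e^\theta(T+1)\le e^{2\theta}T$.

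Multiply all intensities by $T/|v|$ and call the result $\mu$. By \eqref{eq:scale}, this does not increase $J$. Under $\mu_z$ we have $j=k_z$, so by \eqref{eq:LPb} the family $\mu$ is an explanation of every $n$ that can be reported from $k$. Finally, $\Pb^\mu\ge e^{-4\theta}\Pb\ge(1-4\theta)\Pb$. We note for later use that all intensities of $\mu$ have entries at most $e^{2\theta}T\le2T$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:efficiency} and Corollary \ref{cor:presc}}

A distribution in $\cU^{\alpha,r}(n)$ need not itself make the data likely. The key lemma shows that it is nearly an average of distributions that do, up to relabeling.

\begin{lemma}\label{lem:round}
Let $\Pb'\in\cU^{\alpha,r}(n)$. There is a random pair $(\tilde w,\tilde k')\in\Rb_+^\Sigma\times\cT$, taking finitely many values, with $\Eb\tilde w\ge(1-3\theta-C\eps)\Pb'$. Each of its values $(w,k)$ has the following properties.
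\begin{enumerate}
\item[(a)] $\LP_\cN(n/T,k/T)\le\alpha$.
\item[(b)] There is a random distribution $\tilde\Pb\ge w$ on $\Sigma$ such that the set $O=\{\tau k:\tau\text{ a permutation with }\tau w=w\}$ satisfies $\Eb[\Mult_{\tilde\Pb}(O)]\ge\exp(-rT-C\eps T\log T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Passing to bins.}
Take an explanation of $n$ that determines $\Pb'$, and apply Lemma \ref{lem:grid}(ii) to obtain $\mu'$ and $M'$. The law of $j$ in each context is unchanged, $J(M')\le rT+1$, and $\sum M'|\lambda|\le T+1$. Nonzero intensities now have $|\lambda|\ge1/T$, so $\sum_{\lambda\ne0}M'(\lambda)\le2T^2$.

Let $\mu''_z$ be the law of $(a,j)=([\lambda],j)$ under $\mu'_z$, and let $M''=\sum_z\mu''_z$. For $(a,j)$ in the support of $M''$, let $M'(\lambda|a,j)$ be the conditional law of $\lambda$ under $M'$, and let $v(a,j)\ge a$ be its mean. Call $(a,j)$ \emph{light} if $|a|\le1/\eps$ and $|j|\le1/\eps$. By \eqref{eq:params} there are at most $6^m\eps T$ light pairs.

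\textbf{Choosing a vertex.}
Consider the families $(\bar\mu_z)$ of probability distributions, with $\bar\mu_z$ supported within the support of $\mu''_z$, that satisfy $\sum_z\Eb_{\bar\mu_z}\phi=\sum_z\Eb_{\mu''_z}\phi$ for the following functions $\phi$: the indicator of each light pair, and
\[
|v(a,j)|,\qquad|j|,\qquad d(j\|v(a,j)),\qquad b(n_z,j).
\]
These families form a polytope containing $\mu''$, so $\mu''$ is the mean of a random vertex. We build one pair $(w,k)$ from each vertex $\bar\mu$.

The polytope is defined by nonnegativity and at most $K+6^m\eps T+4$ equations, so a vertex has at most that many positive coordinates. Each context has at least one. Hence all but at most $6^m\eps T+4$ of the $\bar\mu_z$ are point masses. Since $\sum_z\Eb_{\bar\mu_z}(|a|+|j|)\le2T+1$, at most $3\eps T$ of these point masses sit at pairs that are not light.

Let $F$ be the set of contexts for which $\bar\mu_z$ is not a point mass at a light pair. Then $|F|\le C\eps T$. For $z\notin F$ write $(a_z,k_z)$ for the atom of $\bar\mu_z$. Let $N(a,j)$ be the number of $z\notin F$ with atom $(a,j)$. The equations for the light pairs give $N\le M''$.

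\textbf{Charging the contexts in $F$ individually.}
Put $q_z=\Eb_{\bar\mu_z}j$ and $v_z=\Eb_{\bar\mu_z}v(a,j)$ for all $z$. Define $N'(\lambda,j)=N([\lambda],j)\,M'(\lambda|[\lambda],j)$. Then $R=M'-N'$ is nonnegative and has mass $|F|$. Jensen's inequality, used twice, and the equation for $d$ give
\[
\sum R\,d(j\|\lambda)\ge\sum_{a,j}(M''-N)(a,j)\,d(j\|v(a,j))=\sum_{z\in F}\Eb_{\bar\mu_z}d(j\|v(a,j))\ge\sum_{z\in F}d(q_z\|v_z).
\]
By Lemma \ref{lem:split},
\begin{equation}\label{eq:budget}
J(N')+\sum_{z\in F}d(q_z\|v_z)\le rT+C\eps T\log T.
\end{equation}

We have $|q|=T$, and $\sum_zb(n_z,q_z)\le\alpha T$ by convexity of $b$. Some realization in Lemma \ref{lem:int} is therefore a $k\in\cT$ with $\lfloor q\rfloor\le k\le\lceil q\rceil$ that satisfies (a). Outside $F$ it agrees with the $k_z$ already defined.

For $z\in F$ let $a_z=v_z+(1,\dots,1)$, whose entries lie in $[1,T+2]$. Replacing $v_z$ by $a_z$ increases $d(q_z\|\cdot)$ by at most $m$. Replacing $q_z$ by $k_z$ then changes the $y$-th term of $d$ by the integral of $\log(t/a_{z,y})$ over a subinterval of $[0,T]$ of length at most one. With \eqref{eq:stirling}, this gives
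\begin{equation}\label{eq:single}
-\log\pi_{a_z}(k_z)\le d(q_z\|v_z)+C\log T\qquad\forall z\in F.
\end{equation}

\textbf{Constructing the distribution.}
Let $A=(a_z)_{z\in\cZ}\in\Rb_+^\Sigma$. It is nonzero, because $k\ne0$ and $k_z\ne0$ implies $a_z\ne0$. Put $w=e^{-\theta}A/|A|$. For each bin $a$ with $N(a)>0$, let $\rho_a(\lambda)=N'(\lambda)/N(a)$ for $[\lambda]=a$, and let $p_a=\sum_\lambda\rho_a(\lambda)\pi_\lambda$. Draw $\tilde\lambda_z\sim\rho_{a_z}$ independently for $z\notin F$, and put $\tilde\lambda_z=a_z$ for $z\in F$. Since $A\le\tilde\lambda\le e^\theta A$, the distribution $\tilde\Pb=\tilde\lambda/|\tilde\lambda|$ satisfies $\tilde\Pb\ge w$.

Under the mixture $\Eb[\Poi_{\tilde\lambda}]$ the contexts have independent counts, with law $p_{a_z}$ outside $F$ and $\pi_{a_z}$ on $F$. Consider the event that the counts equal $k_z$ on $F$ and have histogram $N(a,\cdot)$ in each bin outside $F$. On this event they are obtained from $k$ by permuting contexts within bins, so they belong to $O$.

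By the method of types \citep[Theorem 11.1.3]{CT}, $s$ independent draws from $p$ have a given histogram $h$ with $i$ nonzero entries with probability at least $(s+1)^{-i}\exp(-\sum_jh(j)\log\frac{h(j)}{sp(j)})$. In the bin $a=0$ the required histogram has probability one. Every other bin holds at most $2T^2$ contexts, and $N$ has at most $6^m\eps T$ nonzero entries. The log-sum inequality gives $\sum_{a,j}N(a,j)\log\frac{N(a,j)}{N(a)p_a(j)}\le J(N')$. Therefore
\[
\Eb[\Poi_{\tilde\lambda}(O)]\ge(2T^2+1)^{-6^m\eps T}e^{-J(N')}\prod_{z\in F}\pi_{a_z}(k_z).
\]
Property (b) follows from \eqref{eq:budget}, \eqref{eq:single} and \eqref{eq:poi}.

\textbf{Averaging over the vertex.}
Every vertex has $|A|\le T+1+m|F|\le(1+C\eps)T$, and $a_z\ge\Eb_{\bar\mu_z}a$ for all $z$. The average of $\Eb_{\bar\mu_z}a$ over the random vertex is $\Eb_{\mu''_z}a\ge e^{-\theta}\Eb_{\mu'_z}\lambda\ge e^{-2\theta}T\Pb'_z$. Hence $\Eb\tilde w\ge e^{-3\theta}\Pb'/(1+C\eps)$.
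\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:efficiency}]
We prove (ii) first. Let $\hat c$ be valid at some rate $r'$. Any randomization of $\hat c$ is independent of all other variables.

Fix a value $(w,k)$ from Lemma \ref{lem:round}. For each $k''\in O$ choose a permutation $\tau(k'')$ that fixes $w$ and maps $k$ to $k''$. Draw $\tilde\Pb$ as in (b), then $\tilde k\sim\Mult_{\tilde\Pb}$, and independently a uniform permutation $\tilde\sigma_0$. Given $(\tilde\Pb,\tilde\sigma_0)$, the counts $\tilde\sigma_0\tilde k$ are a clean sample from $\tilde\sigma_0\tilde\Pb$.

Let the adversary act as follows. If $\tilde k\in O$, it sets $\tilde\sigma=\tilde\sigma_0\tau(\tilde k)$ and reports $\tilde\sigma n$. The clean counts are then $\tilde\sigma k$, so this is allowed by (a). If $\tilde k\notin O$, it does nothing.

Conditionally on $\tilde k\in O$, the permutation $\tilde\sigma$ is uniform, and the true distribution satisfies $\tilde\sigma_0\tilde\Pb\ge\tilde\sigma_0w=\tilde\sigma w$. Apply \eqref{eq:valid} for each value of $(\tilde\Pb,\tilde\sigma_0)$ and average. Since $\ell\ge0$, we get
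\[
e^{-r'T}\ge\Eb[\Mult_{\tilde\Pb}(O)]\cdot\Prob\big(\exists x:\ \hat c(x,\tilde\sigma n)<\langle\ell(x,\cdot),\tilde\sigma w\rangle\big),
\]
where the last probability is for a uniform $\tilde\sigma$. Now take $\tilde w$ independent of $\tilde\sigma$. By (b),
\begin{equation}\label{eq:fail}
\Prob\big(\exists x:\ \hat c(x,\tilde\sigma n)<\langle\ell(x,\cdot),\tilde\sigma\tilde w\rangle\big)\le\exp\big(-(r'-r)T+C\eps T\log T\big).
\end{equation}

Let $\Delta=3\theta+C\eps$ be the error in Lemma \ref{lem:round}. Let $E$ be the event that some $x$ has $\hat c(x,\tilde\sigma n)<\Eb_{\tilde\sigma\Pb'}[\ell(x,\txi)]-\Delta-\theta$. Fix an outcome in $E$ and such an $x$. As a function of $\tilde w$, the variable $\langle\ell(x,\cdot),\tilde\sigma\tilde w\rangle$ lies in $[0,1]$ and has mean at least $\Eb_{\tilde\sigma\Pb'}[\ell(x,\txi)]-\Delta$. A variable in $[0,1]$ exceeds its mean minus $\theta$ with probability at least $\theta$. So the left side of \eqref{eq:fail} is at least $\theta\,\Prob(E)$. As $1/\theta\le T$, this proves (ii).

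For (i), apply (ii) with $s=1/T$, enlarging $C$. For each $\Pb'\in\cU^{\alpha,r}(n)$, some permutation $\sigma$ lies outside the event in (ii). For every $x$ it gives
\[
\hat c(x,n)=\hat c(\sigma x,\sigma n)\ge\Eb_{\sigma\Pb'}[\ell(\sigma x,\txi)]-C(\theta+\eps)=\Eb_{\Pb'}[\ell(x,\txi)]-C(\theta+\eps).
\]
Take the supremum over $\Pb'$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:presc}]
We may assume that $\cU^{\alpha,r}(n)$ is nonempty. It is convex and $\cX$ is compact. By the minimax theorem of \citet{Sion}, it contains a $\Pb'$ with $\min_x\Eb_{\Pb'}[\ell(x,\txi)]\ge\min_x\hat c^{\alpha,r}_{\PR}(x,n)-\theta$. By symmetry, the left side is unchanged when $\Pb'$ is relabeled. Apply Theorem \ref{thm:efficiency}(ii) to the predictor that equals $\hat v(n)$ at $x=\hat x(n)$ and $1$ elsewhere.
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}}

\begin{proof}
Partition $\Nb^m$ into the blocks $\{j-e_1,j,j+e_1\}$ with $j_1\equiv1\pmod3$, and call $j$ the center of its block. Let $D(n)$ be the number of contexts $z$ for which $n_z$ is a center and no other $n_{z'}$ lies in the same block.

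\textbf{Data with large $D$ is unlikely under every distribution.}
Let $j$ be a center with $\pi_\lambda(j)>0$. Then
\[
\frac{\pi_\lambda(j-e_1)\,\pi_\lambda(j+e_1)}{\pi_\lambda(j)^2}=\frac{j_1}{j_1+1}\ge\frac12,
\]
so $\pi_\lambda(j-e_1)+\pi_\lambda(j+e_1)\ge\sqrt2\,\pi_\lambda(j)$. Hence a Poisson vector conditioned to lie in a block is at its center with probability at most $1/2$.

Under $\Poi_u$, condition on the block of every context. For the counts to be a relabeling of $n$, each of $D(n)$ specified blocks must hold exactly one context, and that context must be at the center. This has conditional probability at most $2^{-D(n)}$. By \eqref{eq:poi}, the set of relabelings of $n$ has probability at most $e\sqrt T\,2^{-D(n)}$ under every $\Mult_{\Pb'}$.

\textbf{Under some distribution, $D$ is typically large.}
Let $B=\lfloor T^{1/(m+1)}\rfloor$, $\cZ=\{B+1,\dots,2B\}^m$ and $T\Pb_z=tz$. The normalizing constant satisfies $c\le t\le C$. We work under $\Poi_{T\Pb}$. For $i\in\Nb$, the function $\lambda\mapsto e^{-\lambda}\lambda^i/i!$ is unimodal, is bounded by one, and has integral one. Hence $\sum_z\pi_{tz}(j)\le(1+1/t)^m$ for every $j$.

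For large $T$, each context lands in any given block with probability at most $1/2$, and lands at some center with probability at least $1/4$. Since $1-p\ge e^{-2p}$ for $p\le1/2$, all other contexts avoid a given block with probability at least $\exp(-6(1+1/t)^m)$. Thus $\Eb D\ge cB^m$.

Changing the counts of one context changes $D$ by at most $2$. By the bounded differences inequality, $D\ge\Eb D/2$ except with probability $\exp(-cB^m)$. By \eqref{eq:poi}, for large $T$ we have $D(\tilde k)\ge cT^{m/(m+1)}$ with probability at least $1/2$ under $\Mult_\Pb$.

Now let $n$ satisfy $D(n)\ge cT^{m/(m+1)}$. The predictor that equals $0$ on the relabelings of $n$ and $1$ elsewhere is equivariant. By the first step it is valid at rate $cT^{-1/(m+1)}$, after decreasing $c$. So $\hat c^\star(x,n)\le1/2$ for all $x$ and all such $n$, whereas the decision $x\equiv1$ has cost $1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}

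\begin{proof}
A feasible family for $\hat c_\Omega^{\alpha,r}$ has total intensity in $(0,T]$. By \eqref{eq:scale}, scaling it up to $T$ gives an explanation, and the objective does not decrease. Hence $\hat c^{\alpha,r}_\Omega\le\hat c^{\alpha,r}_{\PR}$.

Next take the explanation built in the proof of Theorem \ref{thm:guarantee}. Its intensities have entries at most $2T$, and its counts satisfy $|j|\le T$. Multiply the intensities by $1-1/T$, which increases $J$ by at most $1$ by \eqref{eq:scale}, and apply Lemma \ref{lem:grid}(ii). The result is supported on $\Omega$ and is feasible for $\hat c_\Omega^{\alpha,r+2/T}$. Its mean intensity is at least $(1-2/T)(1-4\theta)T\Pb\ge(1-6\theta)T\Pb$. This proves the guarantee.

For the dual, let $M$ be supported on $\Omega$ and let $\kappa>0$. The supremum of $\sum Mh$ over all $h$ satisfying the exponential constraints is $\kappa J(M)$. Indeed, it is at most this by the log-sum inequality, and this value is approached as $h$ tends to $\kappa\log\frac{M(\lambda,j)}{M(\lambda)\pi_\lambda(j)}$ from below. Now consider
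\[
\eta+\gamma+\beta\alpha+\kappa r+\frac1T\sum_z\Eb_{\mu_z}\big[\langle\ell_z(x),\lambda\rangle-\eta|\lambda|-\gamma|j|-\beta\,b(n_z,j)-h(\lambda,j)\big].
\]
Its infimum over the convex set of admissible $(\eta,\gamma,\beta,\kappa,h)$ is the primal objective if $\mu$ is feasible, and $-\infty$ otherwise. The expression is affine in each group of variables, and $\mu$ ranges over a compact product of simplices. The minimax theorem of \citet{Sion} allows us to maximize over $\mu$ first, which gives the stated formula.
\end{proof}

\subsection{Proof of Theorem \ref{thm:HR}}

\begin{proof}
Write $S=|\Sigma|=mK$. Let $\mu$ be an explanation with $M=\sum_z\mu_z$, and put $\Qb_z=\Eb_{\mu_z}[j]/T$. Convexity of $b$ gives $\LP_\cN(n/T,\Qb)\le\alpha$. Taking $q_\lambda=g_{T/S}$ in \eqref{eq:code} gives $H(M)\le S\log(1+T/S)+S$. By Jensen's inequality and \eqref{eq:stirling},
\[
T\,\KL(\Qb\|\Pb^\mu)\le\sum M\,d(j\|\lambda)\le J(M)+H(M)\le(r+\delta)T.
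\]

Conversely, let $\Pb'$ and $\Qb$ be as in \eqref{eq:HR}. Apply Lemma \ref{lem:int} to $q=T\Qb$, and let $\mu_z$ be the law of $(T\Pb'_z,\tilde k_z)$. The first three constraints in \eqref{eq:expl} hold. Each entry with $q(\xi)>0$ satisfies
\[
\Eb\Big[\tilde k(\xi)\log\frac{\tilde k(\xi)}{q(\xi)}\Big]\le\frac{\mathrm{Var}(\tilde k(\xi))}{q(\xi)}\le1,
\]
so $\sum_z\Eb\,d(\tilde k_z\|T\Pb'_z)\le rT+S$. Using $H\ge0$, \eqref{eq:stirling} and concavity of the logarithm, we conclude that $J(\sum_z\mu_z)\le rT+2S+\frac S2\log(1+T/S)\le(r+\delta)T$.
\end{proof}

\section{Omitted proofs of Section \ref{sec:app}}\label{app:app}

We show that all distributions in the ambiguity set assign nearly the same cost to a count-based policy. The common value is a Good-Turing estimate.

\begin{lemma}\label{lem:GT}
Suppose there is no noise and $r\in(0,1]$. Let $n,k\in\cT$ satisfy $\LP_\cN(n/T,k/T)\le\alpha$, and let $\phi:\Nb^m\to[0,1]^m$. Put $B=\lfloor\min(r^{-1/2},\alpha^{-2/3})\rfloor\ge1$ and
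\[
\psi(j)=\one\{|j|\le B\}\sum_yj_y\,\phi_y(j-e_y)+\one\{|j|\ge B\}\langle\phi(j),j\rangle.
\]
Then every $\Pb'\in\cU^{\alpha,r}(n)$ satisfies
\[
\Big|\sum_z\langle\phi(k_z),\Pb'_z\rangle-\frac1T\sum_z\psi(k_z)\Big|\le CB^{-1/2}\le C\big(r^{1/4}+\alpha^{1/3}\big).
\]
\end{lemma}

\begin{proof}
Let $\Pb'=\Pb^\mu$ and $M=\sum_z\mu_z$. Put $h(\lambda,j)=\langle\phi(j),\lambda\rangle-\psi(j)$. We must show that $|\sum_z\Eb_{\mu_z}h(\lambda,k_z)|\le CTB^{-1/2}$. We use throughout that $r\le B^{-2}$ and $\alpha\le B^{-3/2}$.

\textbf{Large counts.}
Let $\chi=\one\{|\lambda|+|j|\ge B\}$, $\Delta=\chi\,\|\lambda-j\|_1$ and $s(\lambda,j)=\sum_y(\sqrt{\lambda_y}-\sqrt{j_y})^2\le d(j\|\lambda)$. By the Chernoff bound, each of the $m$ terms of $d(j\|\lambda)$ exceeds $t$ with probability at most $2e^{-t}$ under $\pi_\lambda$. Hence $\Eb_\lambda e^{s/2}\le3^m$. We also have $s(\lambda,j+e_y)\le2s(\lambda,j)+2$, and the Poisson identity
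\begin{equation}\label{eq:chen}
\Eb_\lambda[j_yf(j)]=\lambda_y\,\Eb_\lambda[f(j+e_y)].
\end{equation}
Together these give
\[
\log\Eb_\lambda e^{\chi s/4}\le\Eb_\lambda[\chi e^{s/4}]\le\frac1B\,\Eb_\lambda\big[(|\lambda|+|j|)e^{s/4}\big]\le\frac{3^{m+1}|\lambda|}B.
\]
By \eqref{eq:gibbs}, $\sum M\chi s\le4rT+CT/B\le CT/B$. Since $\|\lambda-j\|_1^2\le2s\,(|\lambda|+|j|)$, the Cauchy-Schwarz inequality yields
\begin{equation}\label{eq:Delta}
\sum M\Delta\le CTB^{-1/2}.
\end{equation}

\textbf{Small counts.}
Write $h=h_1+h_2$, where $h_2=\one\{|j|\ge B\}\langle\phi(j),\lambda-j\rangle$ and
\[
h_1=\one\{|j|<B\}\langle\phi(j),\lambda\rangle-\one\{|j|\le B\}\sum_yj_y\,\phi_y(j-e_y).
\]
Clearly $|h_2|\le\Delta$. If $|\lambda|>2B$, then $|h_1|\le|\lambda|\one\{|j|\le B\}\le2\Delta$.

If $|\lambda|\le2B$, then $|h_1|\le2B$ and $\Eb_\lambda|h_1|\le2|\lambda|$, and $\Eb_\lambda h_1=0$ by \eqref{eq:chen}. Take $t=B^{-3/2}/2$. As $e^u\le1+u+u^2$ for $|u|\le1$, we get $\log\Eb_\lambda e^{\pm th_1}\le4t^2B|\lambda|$. By \eqref{eq:gibbs},
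\[
\Big|\sum Mh_1\one\{|\lambda|\le2B\}\Big|\le\frac{rT}t+4tBT\le4TB^{-1/2}.
\]
With \eqref{eq:Delta}, this shows that $|\sum Mh|\le CTB^{-1/2}$.

\textbf{Corruption.}
Without noise, $b(i,j)=\sum_y(i_y-j_y)^+$, so $\|i-j\|_1=2b(i,j)+|j|-|i|$. Both $\|n-k\|_1$ and $\sum_z\Eb_{\mu_z}\|n_z-j\|_1$ are therefore at most $2\alpha T$. It follows that $\sum_z\Eb_{\mu_z}\|j-k_z\|_1\le4\alpha T$.

For all $(\lambda,j)$ we have $|h(\lambda,j)|\le\|\lambda-j\|_1+B$ and $\|\lambda-j\|_1\le\Delta(\lambda,j)+B$. Treating the cases $j=k_z$ and $j\ne k_z$ separately, we find
\[
|h(\lambda,k_z)-h(\lambda,j)|\le2\Delta(\lambda,j)+(4B+1)\|j-k_z\|_1.
\]
Take expectations under $\mu_z$ and sum over $z$. The total is at most $CTB^{-1/2}+20\alpha BT\le CTB^{-1/2}$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Work on the event of Theorem \ref{thm:guarantee}, and let $\Pb'\in\cU^{\alpha,r}(\tilde n)$ satisfy $\Pb'\ge(1-4\theta)\Pb$. The first inequality is immediate.

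Let $x$ be any policy that is feasible in the definition of $V(\Pb,\tilde k)$. Then $\ell_z(x)=\phi(\tilde k_z)$ for some $\phi:\Nb^m\to[0,1]^m$. By Lemma \ref{lem:GT}, the cost of $x$ varies by at most $C(r^{1/4}+\alpha^{1/3})$ over $\cU^{\alpha,r}(\tilde n)$. Moreover, $\Pb'-(1-4\theta)\Pb$ is a nonnegative measure of mass $4\theta$. Therefore
\[
\hat c^{\alpha,r}_{\PR}(\hat x,\tilde n)\le\hat c^{\alpha,r}_{\PR}(x,\tilde n)\le\Eb_{\Pb'}[\ell(x,\txi)]+C(r^{1/4}+\alpha^{1/3})\le\Eb_\Pb[\ell(x,\txi)]+4\theta+C(r^{1/4}+\alpha^{1/3}).
\]
Taking the infimum over $x$ gives the second inequality.
\end{proof}

\end{document}
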